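\documentclass[fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{\textbf{The Classification Permutation Test:\\ A Short Proof of Consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to check that treated and control units are comparable is to ask whether a classifier can tell them apart. The Classification Permutation Test (CPT) of Gagnon-Bartsch and Shem-Tov turns this check into a formal test. They proved that its cross-validated version is consistent for any classifier that reliably beats chance. We give a short proof from Jensen's inequality and the variance of a sum of uncorrelated terms. Suppose that $\kappa$ units are held out from each group, and that on each group the trained classifier has accuracy at least $0.5+\delta$, except with probability less than $\gamma$. We show that the expected $P$-value is at most $(\gamma+\kappa^{-1/2})/\delta$. A few more lines recover both of the original finite-sample bounds, with smaller constants.
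\end{abstract}

\section{Introduction}

The credibility of a natural experiment or a matched study often rests on evidence that the covariates have the same joint distribution in the treatment and control groups. \citet{gs2016}, hereafter GS, proposed the Classification Permutation Test (CPT) for this purpose. It compares a classifier's accuracy on the true group labels with its accuracy on shuffled labels. Their main theoretical result is that the CPT is consistent when accuracy is averaged over all balanced test sets of a given size.\footnote{Statement numbers and comparisons refer to the 2016 arXiv text. We have not examined the proofs accompanying the journal version \citep{gs2019}.}

The terms of this average are dependent, and the classifier need not be stable or even symmetric in its training data. GS obtain exponential tail bounds for one split of the data and then develop two lemmas to carry those bounds over to the average. This paper bounds expectations of convex functions instead. Such bounds pass to averages automatically, and for one split they follow from a variance calculation.

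The ingredients have a history. \citet[Section 5]{hoeffding1963} used Jensen's inequality to control averages of dependent terms. \citet{blum1999} and \citet{cornec2010} used it to compare cross-validation with a single hold-out set. \citet[Section 6]{kim2022}, building on \citet{dumbgen1998}, studied permuted $U$-statistics by combining it with swaps within pairs of observations; theirs is the closest technique to ours. \citet{kimschrab2023} deduce consistency from the probability that one shuffled statistic reaches the observed one, and we take the same route. Other consistency results for classifier tests concern different procedures. \citet{kim2021} treat permutation tests based on a single split, and \citet{hediger2019} treat an averaged out-of-bag error calibrated by a normal approximation. For the theorem considered here, the only earlier proof known to us is that of GS.

Our contribution has three parts. (1) We prove consistency without an exponential inequality and without either of the two transfer lemmas. (2) We obtain an explicit power bound, which also allows the classifier's advantage over chance to shrink with the sample size. (3) We recover the two finite-sample inequalities of GS. Hoeffding's inequality for independent variables enters only here, to reproduce an exponential term in one of them.

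Section \ref{overview} describes the idea informally. Section \ref{theory} states the results and deduces consistency, and Section \ref{discussion} compares the two proofs. The remaining proofs are in Appendix \ref{proofs}.

\section{Overview of the Method}\label{overview}

Write $S$ for the observed cross-validated accuracy and $S^\star$ for the accuracy after one random shuffle. The expected $P$-value is $\PP(S\le S^\star)$. For $S\le S^\star$ to occur, the shortfall of $S$ below $0.5+\delta$ and the distance of $S^\star$ from $0.5$ must add up to at least $\delta$. It therefore suffices to show that each has a small mean.

Both quantities are convex functions of the accuracy, so we may replace cross-validation by a single split. In the observed data, the test units are independent given the training set. In the shuffled data, we pair the test units across the two groups. Swapping the members of one pair reverses that pair's contribution and changes nothing else, so the contributions are uncorrelated. In both cases the noise is of order $\kappa^{-1/2}$.

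\section{Theory}\label{theory}

We fix the two-sample setting (\ref{setting}), define the test (\ref{idealized}), establish consistency (\ref{consistency}), and add some remarks (\ref{comments}). The notation mostly follows GS.

\subsection{Two-Sample Formulation}\label{setting}

The data form an $n\times p$ matrix $Z$ with independent rows, where $n=l+m$. The first $l$ rows (treatment) have distribution $\F$ and the last $m$ rows (control) have distribution $\G$. The null hypothesis is $\F=\G$. We write $x_+\equiv\max(x,0)$, and $I\{\cdot\}$ for an indicator.

\subsection{Description of the Idealized CPT}\label{idealized}

List the $n\times n$ permutation matrices as $\Pi_1,\dots,\Pi_{n!}$, starting with the identity, and let $\Pi$ be a uniform draw from this list, independent of $Z$. Given a measurable statistic $s$, put $S\equiv s(Z)$, $S^{(i)}\equiv s(\Pi_iZ)$ and $S^\star\equiv s(\Pi Z)$. The test rejects at level $\alpha$ when $P\le\alpha$, where
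\begin{equation}\label{pvalue}
P\equiv\frac{\#\{i:S\le S^{(i)}\}}{n!}=\PP(S\le S^\star\mid Z).
\end{equation}
Its validity is classical.

\begin{proposition}\label{validity}
If $\F=\G$, then $\PP(P\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:validity}.
\end{proof}

\paragraph{Classification Function}
Fix an integer $\kappa$ with $1\le\kappa<\min(l,m)$. In an $n\times p$ matrix $z$, call rows $l-\kappa+i$ and $n-\kappa+i$ the $i$th \emph{test pair}, for $1\le i\le\kappa$. Deleting all the test pairs leaves the \emph{training set} $\mathbf z$. A classifier is any fixed measurable function $\hat f:\mathbb R^p\times\mathbb R^{(n-2\kappa)\times p}\to\{0,1\}$. The value $\hat f(u,\mathbf z)=1$ means that, after training on $\mathbf z$, it assigns $u$ to the treatment group.

\paragraph{Out-of-sample Classification Accuracy Rate}
The fraction of the $2\kappa$ test rows that are classified correctly is
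\begin{equation}\label{onesplit}
a(z)\equiv0.5+\frac1{2\kappa}\sum_{i=1}^{\kappa}d_i(z),
\qquad\text{where}\quad
d_i(z)\equiv\hat f(z_{l-\kappa+i},\mathbf z)-\hat f(z_{n-\kappa+i},\mathbf z).
\end{equation}
Let $H$ be the set of the $l!\,m!$ permutation matrices that move rows only within the first $l$ and within the last $m$ positions. From now on, $s$ is the out-of-sample statistic of GS:
\begin{equation}\label{allsplits}
s(z)\equiv\frac1{|H|}\sum_{\Sigma\in H}a(\Sigma z).
\end{equation}

\subsection{Consistency}\label{consistency}

Let $\tilde X\sim\F$ and $\tilde Y\sim\G$ be independent of $Z$. The accuracies of the trained classifier on the two populations are
\[
p_1\equiv\PP\big[\hat f(\tilde X,\mathbf Z)=1\mid\mathbf Z\big],
\qquad
p_2\equiv\PP\big[\hat f(\tilde Y,\mathbf Z)=0\mid\mathbf Z\big].
\]

\begin{definition}[GS]\label{predictive}
Let $0<\delta\le0.5$ and $\gamma>0$. The classifier $\hat f$ is $(\kappa,\delta,\gamma)$-predictive under $\F$ and $\G$ if $\PP(p_j<0.5+\delta)<\gamma$ for $j=1,2$.
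\end{definition}

This is the version in the appendix of GS. It is implied by the version in their main text, which has $p_j\le0.5+\delta$ in place of $p_j<0.5+\delta$. Our first estimate says that the observed accuracy falls little short of $0.5+\delta$ on average.

\begin{proposition}\label{observed}
If $\hat f$ is $(\kappa,\delta,\gamma)$-predictive under $\F$ and $\G$, then
\[
\E(0.5+\delta-S)_+\le\gamma+\frac1{2\sqrt\kappa}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:observed}.
\end{proof}

The second says that the shuffled accuracy stays near $0.5$, whatever the data.

\begin{proposition}\label{shuffled}
For every classifier $\hat f$ and every fixed $n\times p$ matrix $z$,
\[
\E\,|s(\Pi z)-0.5|\le\frac1{2\sqrt\kappa}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:shuffled}.
\end{proof}

Adding the two estimates gives the main result.

\begin{theorem}\label{main}
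If $\hat f$ is $(\kappa,\delta,\gamma)$-predictive under $\F$ and $\G$, then for every $\alpha\in(0,1)$,
\[
\alpha\,\PP(P>\alpha)\le\E P\le\frac{\gamma+\kappa^{-1/2}}{\delta}.
\]
Hence the power at any fixed level tends to $1$ along every sequence of problems with $\gamma/\delta\to0$ and $\kappa\delta^2\to\infty$. In particular, it does so if $\kappa\to\infty$, $\gamma\to0$ and $\delta\to\delta_0>0$.
\end{theorem}
\begin{proof}
If $S\le S^\star$, then $\delta\le(0.5+\delta-S)+(S^\star-0.5)$. Therefore
\[
\delta\,I\{S\le S^\star\}\le(0.5+\delta-S)_++|S^\star-0.5|.
\]
By (\ref{pvalue}) the left side has mean $\delta\,\E P$. By Proposition \ref{observed}, and Proposition \ref{shuffled} applied conditionally on $Z$, the right side has mean at most $\gamma+\kappa^{-1/2}$. The remaining inequality is Markov's.
\end{proof}

The last assertion of Theorem \ref{main} is the consistency theorem of GS.\footnote{Their text prints $\delta_0>0.5$. An accuracy cannot exceed $1$, so we read this as $\delta_0>0$, that is, $0.5+\delta_0>0.5$.} They reach it through two tail bounds, which our argument also yields.

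\begin{corollary}\label{tails}
(a) If $\hat f$ is $(\kappa,\delta,\gamma)$-predictive under $\F$ and $\G$, and $0<\epsilon<\zeta<\delta$, then
\[
\PP(S\le0.5+\epsilon)<\frac{\gamma+\exp[-4\kappa(\delta-\zeta)^2]}{\zeta-\epsilon}.
\]
In particular, $\PP(S\le0.5+\delta/4)<[4\gamma+4\exp(-\kappa\delta^2)]/\delta$.

(b) For every classifier, every value of $Z$ and every $\xi>0$,
\[
\frac{\#\{i:S^{(i)}>0.5+\xi\}}{n!}\le\frac1{2\xi\sqrt\kappa}.
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:tails}.
\end{proof}

Part (a) is Proposition 2 of GS, including the more general form in their appendix, with the coefficient of $\gamma$ halved. Part (b) is their Proposition 3, with $1/2$ in place of $(1+\sqrt\pi)/(2\sqrt2)\approx0.98$.

\subsection{Comments}\label{comments}

The idealized test uses every split, but the proofs do not require this. They apply unchanged when $H$ in (\ref{allsplits}) is replaced by any fixed nonempty subset. This covers a single hold-out set and, when $l=m=K\kappa$, stratified $K$-fold cross-validation.

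Nor is every shuffle needed. Draw $B$ independent shuffles, let $N$ count those whose statistic is at least $S$, and reject when $(1+N)/(B+1)\le\alpha$. If $\alpha(B+1)\ge1$, failure to reject implies $N\ge\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$. Since $\E N=B\,\E P$, this has probability at most $2\,\E P/\alpha$. Theorem \ref{main} thus gives consistency of the Monte Carlo test as well. See \citet{kimschrab2023} for this reduction in a general setting.

\section{Discussion}\label{discussion}

The largest saving is in the analysis of the shuffled statistic. GS partition the permutations by training set, identify a hypergeometric law, and apply Chv\'atal's tail bound. They then prove a lemma on order statistics and column averages of a matrix, and estimate the resulting Gaussian integral. Here one swap of two rows, followed by Jensen's inequality, replaces that entire chain.

For the observed statistic we keep their idea of conditioning on the training set. The same application of Jensen's inequality replaces their truncation lemma, and centering at the conditional mean removes their stochastic comparison of binomial laws. After these changes, second moments suffice for consistency.

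\appendix

\section{Appendix: Proofs}\label{proofs}

\subsection{Validity of the CPT}\label{app:validity}

This is the standard counting argument \citep[cf.][]{hoeffding1952}. The power results do not depend on it.

\begin{proof}[Proof of Proposition \ref{validity}]
Let $P_i\equiv\#\{j:S^{(i)}\le S^{(j)}\}/n!$. This is the $P$-value of the dataset $\Pi_iZ$, so under the null it has the same law as $P$. Let $J\equiv\{i:P_i\le\alpha\}$. If $J$ is nonempty, choose $i\in J$ with $S^{(i)}$ smallest. Every member of $J$ is counted in $P_i$, so $|J|/n!\le P_i\le\alpha$. Hence $\PP(P\le\alpha)=\E|J|/n!\le\alpha$.
\end{proof}

\subsection{Power}

Let $W$ be either $Z$ or $\Pi z$ for a fixed $z$. In both cases $\Sigma W$ has the same law as $W$ for each $\Sigma\in H$. So for any convex $\varphi:\mathbb R\to\mathbb R$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\,\varphi(s(W))\le\frac1{|H|}\sum_{\Sigma\in H}\E\,\varphi(a(\Sigma W))=\E\,\varphi(a(W)).
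\end{equation}

\subsubsection{Bounding the observed statistic}\label{app:observed}

\begin{proof}[Proof of Proposition \ref{observed}]
Put $A\equiv a(Z)$ and $M\equiv(p_1+p_2)/2$. Each variable $(0.5+\delta-p_j)_+$ is at most $1$ and is nonzero with probability less than $\gamma$. By convexity,
\begin{equation}\label{signal}
\E(0.5+\delta-M)_+<\gamma.
\end{equation}
Given $\mathbf Z$, the variable $A$ is an average of $2\kappa$ independent Bernoulli variables, with mean $M$ and variance at most $1/(8\kappa)$. Thus $\E|A-M|\le1/\sqrt{8\kappa}$ by Cauchy--Schwarz, and (\ref{jensen}) gives
\[
\E(0.5+\delta-S)_+\le\E(0.5+\delta-A)_+\le\E(0.5+\delta-M)_++\E|A-M|\le\gamma+\frac1{2\sqrt\kappa}.\qedhere
\]
\end{proof}

\subsubsection{Bounding the shuffled statistic}\label{app:shuffled}

\begin{proof}[Proof of Proposition \ref{shuffled}]
Let $W\equiv\Pi z$. Swapping the two rows of the $i$th test pair preserves the law of $W$. The swap leaves the training set and the other test pairs untouched, so it negates $d_i(W)$ and fixes $d_j(W)$ for $j\ne i$. Hence $\E[d_i(W)d_j(W)]=0$ for $i\ne j$. By (\ref{jensen}), (\ref{onesplit}) and $|d_i|\le1$,
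\[
\E\big[(s(W)-0.5)^2\big]\le\E\big[(a(W)-0.5)^2\big]=\frac1{4\kappa^2}\sum_{i=1}^\kappa\E\big[d_i(W)^2\big]\le\frac1{4\kappa}.
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsubsection{Bounding the tails}\label{app:tails}

Here we use Hoeffding's inequality \citep[Theorem 1]{hoeffding1963}: if $\bar U$ is the average of $r$ independent variables with values in $[0,1]$, then $\PP(\bar U\le\E\bar U-t)\le\exp(-2rt^2)$ for every $t>0$.

\begin{proof}[Proof of Corollary \ref{tails}]
(a) Let $t\equiv\delta-\zeta$. With $A$ and $M$ as in Appendix \ref{app:observed},
\[
(0.5+\zeta-A)_+\le(0.5+\delta-M)_++I\{A\le M-t\}.
\]
Indeed, the left side never exceeds $1$, and it is at most the first term on the right when $A>M-t$. Now apply, in order, Markov's inequality, (\ref{jensen}), and the last display together with (\ref{signal}) and Hoeffding's inequality conditional on $\mathbf Z$ (with $r=2\kappa$):
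\[
(\zeta-\epsilon)\,\PP(S\le0.5+\epsilon)\le\E(0.5+\zeta-S)_+\le\E(0.5+\zeta-A)_+<\gamma+\exp(-4\kappa t^2).
\]
The special case is $\epsilon=\delta/4$, $\zeta=\delta/2$.

(b) Apply Markov's inequality to Proposition \ref{shuffled}, with $z$ the observed value of $Z$.
\end{proof}

\end{document}
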